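# When Does the Mean Strategy Reveal the Distribution of Mixed Strategies in a Population Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

The course of reinforcement learning in a large population depends on the distribution of mixed strategies over agents, of which only the mean is observed. We ask whether exact knowledge of the mean, on an arbitrarily short time interval in a single game, determines the distribution. Fix the shape of a distribution of fully mixed strategies, and take almost any symmetric game and initial mean. If the mean tends to a fully mixed point, forwards or backwards in time, then it determines the payoff differences up to scale and, given the scale, the whole distribution. If the limit is on the boundary and the game is known, the distribution is determined within the class of those whose mass within distance $r$ of the boundary is $O(\exp(-cr^{-1/2}))$ for some $c>0$. With three actions this needs no convergence hypothesis. For three or more actions the exponent $1/2$ is sharp, and there is an open set of games in which even the uniform distribution cannot be recovered.

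## 1 Introduction

This paper concerns what an outside observer can learn about a population of agents who use mixed strategies. Lahkar and Seymour (2008, 2013) describe such a population by a probability distribution on the simplex, which moves according to the replicator continuity equation. They find that the distribution matters, since two populations with the same initial mean may reach different equilibria. They also stress that only the mean can be observed. The variable that decides the outcome thus appears to be hidden.

We ask whether it really is. A count of dimensions suggests so. With $n$ actions, the unknown density is a function of $n-1$ variables, while the observer records a single curve. She cannot vary the payoffs, restart the population or follow an individual. Nevertheless, any short piece of that curve often determines the distribution.

Learning adds the same vector to the log-odds of every agent, so the shape of the distribution in these coordinates never changes. We fix an arbitrary shape, and consider almost every symmetric game and almost every initial mean. If the mean converges to a fully mixed point in either direction of time, no other distribution of fully mixed strategies produces the same observations. If it converges to the boundary, the same is true within the class of *thin* distributions, those for which $\exp(\varepsilon/\sqrt{\min_i x_i})$ is integrable for some $\varepsilon>0$. Convergence can be dropped for thin distributions when $n=3$, and within the class of finitely supported distributions for every $n$.

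Often the observer need not even know the game. In the case of a fully mixed limit, the observations determine the payoff differences up to a positive factor. Among distributions supported away from the boundary, they determine that factor as well.

Some restriction on the tails is unavoidable. For every $n\ge3$ we give an open set of games in almost all of which the exponent $1/2$ is the exact threshold for recovery. In these games, and also in zero-sum Rock–Paper–Scissors, the uniform distribution shares its entire mean path with other distributions.

Work on heterogeneous learners, such as Hu, Leung, Leung and Soh (2020) and Bielawski et al. (2025), derives aggregate behaviour from a given distribution. We know of no treatment of the inverse question. The closest result is in econometrics. The mean is a mixed logit choice probability, and Fox, Kim, Ryan and Bajari (2012) identify mixed logit models by reading moments from derivatives. We borrow that idea. Their covariates vary over an open set, however, while ours lie on one curve, generated by the unknown distribution itself. Zeng, Waldherr, Ebenbauer and Allgöwer (2016) recover ensembles of linear systems from a single experiment, but observe the full distribution of outputs at each time. Stanhope, Rubin and Swigon (2014) recover finitely many parameters from one trajectory. Our counterexamples adapt a device from work on the Cramér–Wold theorem (see Cuesta-Albertos, Fraiman and Ransford, 2007), in which a transform is multiplied by a function vanishing on the observed set.

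Section 2 explains the mechanism in a simple case, and section 3 sets up the dynamics. Section 4 develops the tools that we use in section 5 to recover the distribution and in section 6 to recover the payoffs. Section 7 constructs populations that cannot be told apart. Section 8 gives applications and section 9 concludes. Technical proofs are in the appendix.

## 2 The Identification Problem: General Discussion

Suppose for the moment that action $i$ earns a fixed payoff $v_i$, with $\lambda_j=v_j-v_n<0$ for $j<n$. Let $\eta_j=x_j/x_n$ be an agent's initial odds, and suppose these are bounded over the population. For large $t$, the share of action $n$ is
$$
E\left[\frac1{1+\sum_j\eta_je^{\lambda_jt}}\right]=\sum_{k\in\mathbb N^{n-1}}(-1)^{|k|}\frac{|k|!}{k!}\,E[\eta^k]\,e^{(k\cdot\lambda)t}.
$$
If the $\lambda_j$ are linearly independent over the rationals, each moment $E[\eta^k]$ has its own rate of decay. One function of time then carries all the moments of an $(n-1)$-dimensional distribution.

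In a game, payoffs respond to the distribution, and the limit may be mixed or may fail to exist. The moments may also fail to determine the distribution. The following sections deal with these difficulties.

## 3 The Distributional Replicator Dynamics

### 3.1 Solutions

Let $U=(u_{ij})$ be the $n\times n$ payoff matrix of a symmetric game, and put $d=n-1$. Let $\Delta$ be the simplex, with interior $\Delta^\circ$ and vertices $e_i$. We write $\hat x=(x_1,\dots,x_d)$ and $x_{\min}=\min_ix_i$, and multiply vectors coordinatewise. A *distribution* is any Borel probability measure on $\Delta^\circ$.

For a distribution $\mu$ and $z\in\Delta^\circ$, let $\mu_z$ be the image of $\mu$ under $\xi\mapsto\xi z/(\xi\cdot z)$. This map is a translation of log-odds. For given $z$, every distribution is therefore $\nu_z$ for exactly one $\nu$. The mean of $\mu_z$ is $m(z)$, where
$$
m_i(z)=z_iG_i(z),\qquad G_i(z)=\int\frac{\xi_i}{\xi\cdot z}\,d\mu(\xi).\tag{1}
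$$
We write $m^\mu$, $G^\mu$ when necessary. The integrand $\xi_iz_i/(\xi\cdot z)$ is bounded, so it defines $m$ continuously on all of $\Delta$.

Lahkar and Seymour (2008, sections 6 and 7) show that the solution of the replicator continuity equation starting from $\mu_{z_0}$ is $\mu_{z(t)}$, where
$$
z(t)\propto z_0e^{C(t)},\qquad \dot C=Um(z),\qquad C(0)=0.\tag{2}
$$
As in their examples, we use this formula whether or not $\mu$ has a density. Equivalently,
$$
\dot z_i=X_i(z)=z_i\{(Um(z))_i-z\cdot Um(z)\}.\tag{3}
$$
We call $x(t)=m(z(t))$ the *mean path*, and write $\Gamma=\{z(t):t\in\mathbb R\}$ for the orbit.

We also use the coordinates $a_i=\log(z_i/z_n)$, with $a\in\mathbb R^d$ and $a_n=0$. Put $\psi(a)=\int\log(\sum_{i\le n}\xi_ie^{a_i})\,d\mu$. Then $\nabla\psi=\hat m$, and (3) becomes
$$
\dot a=B\nabla\psi(a)+h,\qquad\text{where }(B\hat x+h)_i=(Ux)_i-(Ux)_n.\tag{4}
$$
The pair $(B,h)$ determines $U$ up to the addition of a constant to each column. We write $U'\simeq U$ for games that differ only in this way. The Hessian of $\psi$ is
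$$
L(a)=\sum_{i<j\le n}w_{ij}\,b_{ij}b_{ij}^T,\qquad b_{ij}=\hat e_i-\hat e_j,\qquad w_{ij}=\int\frac{\xi_iz_i\,\xi_jz_j}{(\xi\cdot z)^2}\,d\mu>0.\tag{5}
$$

For $\gamma>0$, let $\mathcal C_\gamma$ be the class of distributions with
$$
\int\exp(\varepsilon\,\xi_{\min}^{-\gamma})\,d\mu<\infty\quad\text{for some }\varepsilon>0.
$$
Each class is preserved by $\mu\mapsto\mu_z$. The *thin* distributions are those in $\mathcal C_{1/2}$.

**Lemma 3.1** *Let $\mu$ be a distribution.*

1. *The map $m$ is a homeomorphism of $\Delta$, and an analytic diffeomorphism of each open face onto itself. For $x\in\Delta^\circ$, $\psi(a)-\hat x\cdot a\to\infty$ as $|a|\to\infty$.*
2. *If $\mu$ is thin, $G$ and $X$ have $C^\infty$ extensions to a neighbourhood of $\Delta$.*
3. *If $\mu$ has compact support in $\Delta^\circ$, then $m$, $m^{-1}$ and $X$ are analytic up to the boundary.*

The proof is in Appendix A.1. By part 1, choosing $z_0$ is the same as choosing the initial mean.

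### 3.2 Observational equivalence

The vector field (4) is bounded and analytic, so mean paths are analytic on all of $\mathbb R$. Two mean paths that agree on a time interval, however short, therefore agree at all times.

We say that an initial distribution is *identified* within a class if no other member of the class has the same mean path in the given game.

**Lemma 3.2** *The distributions $\mu_{z_0}$ and $\nu_{z_0}$ have the same mean path if and only if $G^\mu=G^\nu$ on $\Gamma$.*

*Proof.* Equal mean paths give the same $C(t)$ in (2), and hence the same $z(t)$. Now use (1). Conversely, if $G^\mu=G^\nu$ on $\Gamma$, then $z(t)$ also solves (3) for $\nu$, with the same mean. ∎

## 4 Revealing Points

### 4.1 Moments

A smooth function is *flat* at a point if it vanishes there with all its derivatives. Call $z^*\in\Delta$ a *revealing point* of $\Gamma$ if every $C^\infty$ function near $z^*$ that vanishes on $\Gamma$ is flat at $z^*$. Neighbourhoods are taken in the affine hull of $\Delta$.

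**Lemma 4.1** *Suppose that $G^\mu-G^\nu$ is flat at $z^*$, and that either $z^*\in\Delta^\circ$ or both distributions are thin. Then $\mu=\nu$.*

*Proof.* Since $G$ is homogeneous, the difference is also flat as a function of $n$ variables. Put $\eta=\xi/(\xi\cdot z^*)$. For $k\in\mathbb N^n$,
$$
\partial^kG_i(z^*)=(-1)^{|k|}|k|!\int\eta^{k+e_i}\,d\mu.\tag{6}
$$
So $\eta$ has the same moments under $\mu$ and $\nu$. The same is then true of $Y=(\pm\sqrt{\eta_1},\dots,\pm\sqrt{\eta_n})$, with independent fair signs.

Now $|Y|=(\xi\cdot z^*)^{-1/2}$. This is bounded if $z^*\in\Delta^\circ$, and is always at most $\xi_{\min}^{-1/2}$. In both cases $|Y|$ has an exponential moment, so the moments of $Y$ determine its law. (This is the criterion of Hardy, 1917.) The law of $Y$ determines those of $\eta$ and of $\xi=\eta/\sum_i\eta_i$. ∎

By Lemmas 3.2 and 4.1, an interior revealing point gives identification among all distributions. For thin $\mu$, any revealing point gives identification among thin distributions.

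### 4.2 Rest points

Call a rest point of (3) *independent* if $X$ is $C^\infty$ near it and its eigenvalues $\lambda_1,\dots,\lambda_d$ are linearly independent over $\mathbb Q$. At a vertex $e_r$ the eigenvalues are $u_{jr}-u_{rr}$, $j\ne r$.

**Lemma 4.2** *Let $z^*$ be an independent rest point. For almost every $z_0\in\Delta^\circ$, if $z(t)\to z^*$ as $t\to\infty$ or as $t\to-\infty$, then $z^*$ is a revealing point. If $z^*$ is a vertex, or if $n=3$ and the eigenvalues are not real, this holds for every $z_0\neq z^*$ in $\Delta^\circ$.*

*Proof.* By the theorem of Sternberg (1958), a $C^\infty$ vector field is locally $C^\infty$-conjugate to its linear part if $\lambda_i\ne k\cdot\lambda$ for all $i$ and all $k\in\mathbb N^d$ with $|k|\ge2$. Independence implies this condition, and makes the eigenvalues distinct. So near $z^*$ there are eigencoordinates $y_j$, real or in conjugate pairs, with $\dot y_j=\lambda_jy_j$.

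The set $E$ on which some $y_j$ vanishes is null. So is the set of $z_0$ whose orbit is in $E$ at some integer time. Take any other $z_0$, and suppose $z(t)\to z^*$ as $t\to\infty$; the other case follows by reversing time. For large $t$ we have $y_j=c_je^{\lambda_jt}$ with every $c_j\neq0$. Hence all $\operatorname{Re}\lambda_j\le-\kappa$ for some $\kappa>0$. If $f$ is smooth, with Taylor coefficients $f_k$ in these coordinates, then for every $N$,
$$
f(z(t))=\sum_{|k|\le N}f_kc^ke^{(k\cdot\lambda)t}+O(e^{-\kappa(N+1)t}).\tag{7}
$$
The exponents $k\cdot\lambda$ are distinct. Suppose $f$ is not flat, and let $\beta$ be the largest value of $\operatorname{Re}k\cdot\lambda$ with $f_k\ne0$. It is attained by finitely many $k$. Taking $N$ large shows that $e^{-\beta t}f(z(t))$ is a non-zero trigonometric sum plus $o(1)$. Such a sum has positive mean square, so $f$ does not vanish on $\Gamma$.

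If $n=3$ and the eigenvalues are not real, then $y_2=\bar y_1$ and $E=\{z^*\}$.

Finally, let $z(t)\to e_r$. The expansion (7) remains valid if some $c_j$ vanish, with $\kappa$ determined by the others. By (3), $t^{-1}\log z_j(t)\to\lambda_j=u_{jr}-u_{rr}$. Applying (7) to $f=z_j$ gives a $k$ with $c^k\ne0$ and $k\cdot\lambda=\lambda_j$. By independence, $k$ is the $j$-th unit vector. So every $c_j\ne0$, and the argument above applies. ∎

**Lemma 4.3** *Fix $\mu$. For almost every $U$, each open face contains at most one rest point, and any interior rest point is independent. If $\mu$ is thin, then for almost every $U$ all rest points are independent.*

The proof is in Appendix A.2.

## 5 Recovery of the Distribution

Fix $\mu$. We say that a statement holds *generically* if it holds for $U$ outside a Lebesgue null set depending on $\mu$, and for $z_0$ outside a null set depending on $\mu$ and $U$.

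**Proposition 5.1** *For every distribution $\mu$, the following hold generically.*

1. *If the mean path converges to a point of $\Delta^\circ$ as $t\to\infty$ or as $t\to-\infty$, then $\mu_{z_0}$ is identified among all distributions.*
2. *If $\mu$ is thin and the mean path converges in either direction of time, then $\mu_{z_0}$ is identified among thin distributions.*
3. *If $\mu$ is thin and $n=3$, then $\mu_{z_0}$ is identified among thin distributions.*

*In each case $\Gamma$ has a revealing point, which in case 1 is interior.*

*Proof.* It suffices to find the revealing point. If $x(t)$ converges, then so does $z(t)$, by Lemma 3.1, and its limit is a rest point in the same open face. Parts 1 and 2 follow from Lemmas 4.2 and 4.3.

For part 3, we first exclude periodic orbits, using the rotation argument of Duff (1953). Let $Q_\varphi$ be rotation of the plane through $\varphi$. Replacing $(B,h)$ by $(Q_\varphi B,Q_\varphi h)$ preserves Lebesgue measure on games and rotates the field (4). Suppose $z_0$ lies on a non-constant periodic orbit. For $\varphi\notin\pi\mathbb Z$, the rotated field crosses that closed curve strictly inwards everywhere or strictly outwards everywhere, so its orbit through $z_0$ never returns. Thus each family of rotations contains at most two games in which $z_0$ is periodic. By Fubini's theorem, $\Gamma$ is generically not periodic.

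The $\omega$-limit set of $z_0$ in $\Delta$ is non-empty and connected, and generically there are finitely many rest points. So either $z(t)$ converges and part 2 applies, or the limit set contains a point $z^*$ with $X(z^*)\ne0$. In the latter case choose coordinates $(s,r)$ centred at $z^*$ in which $X=\partial/\partial s$. Since $\Gamma$ is not periodic, it contains the segments $r=r_k$ for distinct numbers $r_k\to0$. If $f$ vanishes on these segments, repeated use of Rolle's theorem gives $\partial_r^jf(s,0)=0$ for all $j$ and all small $s$. Hence $f$ is flat at $z^*$. ∎

Call $U$ *definite* if $v\cdot Uv$ has a fixed strict sign on the non-zero vectors with $\sum_iv_i=0$. The definite games with a fully mixed symmetric equilibrium form an open set. It contains every game with a fully mixed evolutionarily stable strategy, and every game close to a coordination game with a positive diagonal payoff matrix.

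**Corollary 5.2** *In definite games with a fully mixed symmetric equilibrium, $\mu_{z_0}$ is generically identified among all distributions.*

*Proof.* Let $x^*$ be the equilibrium, and put $H(a)=\psi(a)-\hat x^*\cdot a$. This is the usual Lyapunov function for such dynamics (see Mertikopoulos and Sandholm, 2016). It has compact sublevel sets by Lemma 3.1, and
$$
\dot H=(x-x^*)\cdot U(x-x^*).\tag{8}
$$
So $x(t)\to x^*$ in one direction of time, and Proposition 5.1 applies. ∎

In coordination games the relevant limit is the backward one. It need not have been observed, or ever have been approached by the actual population.

For a pure limit, the condition on payoffs is explicit and no initial state is exceptional.

**Corollary 5.3** *Suppose the numbers $u_{rr}-u_{jr}$, $j\ne r$, are linearly independent over $\mathbb Q$. Then every thin distribution whose mean converges to $e_r$ is identified among thin distributions. In particular, if action $r$ is also strictly dominant, distinct thin distributions have distinct mean paths.*

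*Proof.* Use the vertex case of Lemma 4.2. Under strict dominance, (2) gives $z(t)\to e_r$ for every distribution. ∎

For populations with finitely many types, no hypothesis on the long run is needed, and the number of types need not be known.

**Proposition 5.4** *Let $\mu$ have finite support. In almost every game, $\mu$ is identified among finitely supported distributions.*

*Proof.* Take $z_0$ to be the barycentre. For each $N$, the Wronskian at $t=0$ of the functions $e^{k\cdot C(t)}$, with $k\in\mathbb N^n$ and $|k|=N$, is a polynomial in $U$. If $u_{ij}=v_i$ with the $v_i$ rationally independent, it is a non-zero Vandermonde determinant. So for almost every $U$ all these Wronskians are non-zero, and a polynomial that vanishes on $\Gamma$ vanishes on $\Delta$.

For finitely supported $\nu$, the function $G^\mu-G^\nu$ is rational. If it vanishes on $\Gamma$, it therefore vanishes identically, and Lemma 4.1 applies. ∎

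## 6 Recovery of the Payoffs

We now suppose that the observer knows neither the distribution nor the game.

**Proposition 6.1** *Generically in case 1 of Proposition 5.1, the following holds. If a game $U'$ and an initial distribution $\nu$ produce the same mean path as $U$ and $\mu_{z_0}$, then $U'\simeq sU$ for some $s>0$. For each $s$ there is at most one such $\nu$.*

*Proof.* Translate the coordinates so that the two initial distributions are $\mu$ and $\nu$, with $a(0)=a'(0)=0$. Let $x^*$ be the limit of the mean. By Lemma 3.1, both $a(t)$ and $a'(t)$ converge to rest points, so
$$
\dot a=B(\hat x-\hat x^*),\qquad \dot a'=B'(\hat x-\hat x^*).
$$
Generically $B$ is invertible. Hence $a'(t)=Na(t)$ with $N=B'B^{-1}$, and along the orbit
$$
\nabla\psi^\nu(Na)=\nabla\psi^\mu(a).\tag{9}
$$
Both sides are analytic and the orbit has an interior revealing point. So (9) holds on all of $\mathbb R^d$.

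Differentiating gives $L^\nu(Na)N=L^\mu(a)$. Thus $N^TL^\mu(a)$ is symmetric for all $a$. Let $z\to(e_i+e_j)/2$ in (5). Then $w_{ij}$ has a positive limit and the other weights tend to zero. So $N^Tb_{ij}b_{ij}^T$ is symmetric, which means that $b_{ij}$ is an eigenvector of $N^T$. The $b_{ij}$ include all unit vectors of $\mathbb R^d$ and their differences. Hence $N=sI$, and $s>0$ since both Hessians are positive definite.

It follows that $(B',h')=s(B,h)$. Given $s$, equation (9) determines $G^\nu$, and hence $\nu$ by Lemma 4.1. ∎

The factor $s$ cannot be removed. Let $s>1$, and let $S_1,\dots,S_n$ be independent positive stable variables with $Ee^{-rS_i}=\exp(-r^{1/s})$. The identity underlying Cardell (1997) gives, for positive $y_i$,
$$
E\,\frac{y_i^sS_i}{\sum_jy_j^sS_j}=\int_0^\infty \frac{y_i}{s}\,r^{1/s-1}e^{-r^{1/s}\sum_jy_j}\,dr=\frac{y_i}{\sum_jy_j}.
$$
Draw $\xi$ from $\mu$ independently of the $S_i$. Then the law $\nu$ of the normalized vector $(\xi_i^sS_i)$ satisfies (9) with $N=sI$. The ambiguity disappears if agents are known to start away from the boundary.

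**Proposition 6.2** *Let $\mu$ have compact support in $\Delta^\circ$. Generically in each case of Proposition 5.1, any game $U'$ and compactly supported initial distribution $\nu$ producing the same mean path satisfy $U'\simeq U$ and $\nu=\mu_{z_0}$. For finitely supported $\mu$ and $\nu$, this holds for every $z_0$ and almost every $U$, with no convergence hypothesis.*

*Proof.* The mean obeys $\dot x=W(x)$, where $W=(Dm\,X)\circ m^{-1}$ is analytic up to the boundary by Lemma 3.1. Define $W'$ in the same way from $U'$ and $\nu$. Then $D=(W-W')\circ m$ is analytic and vanishes on $\Gamma$.

If $\Gamma$ has a revealing point, then $D\equiv0$. If both supports are finite, $D$ is also semialgebraic. Unless $D\equiv0$, its zero set then has empty interior and lies in a proper algebraic subset. For almost every $U$ this is excluded by the proof of Proposition 5.4, applied to $\mu_{z_0}$.

Thus $W=W'$. Since $m$ is a diffeomorphism preserving the edges, the eigenvalue of $W$ at $e_r$ along the edge to $e_j$ is $u_{jr}-u_{rr}$. So $U'\simeq U$, and the results of section 5 give $\nu=\mu_{z_0}$. ∎

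## 7 Populations with the Same Mean Path

### 7.1 Thick distributions

For $a\in\mathbb C^d$ put $\|a\|=\max_{i,j\le n}|a_i-a_j|$, and define the tube $T_R=\{a:\|\operatorname{Im}a\|<R\}$. Let $\ell_i(a)=e^{a_i}/\sum_{j\le n}e^{a_j}$. If $\mu$ has density $p$ on the simplex, its density in log-odds is $\rho(\theta)=p(\ell(\theta))\prod_i\ell_i(\theta)$. Call $\mu$ *thick* if:

- **(a)** for some $\delta\in(0,\pi)$ and $K_0$, $\rho$ extends holomorphically to $T_\delta$, with $|\rho(\theta)|\le K_0e^{-\delta\|\operatorname{Re}\theta\|}$;
- **(b)** $p(x)\ge K^{-1}\exp(-Kx_{\min}^{-\gamma})$ for some $K$ and some $\gamma\in(0,1/2)$.

On $T_\delta$, the ratio $\ell_i(\theta)/\ell_i(\operatorname{Re}\theta)$ is $1+O(\delta)$. It follows that every Dirichlet distribution is thick, including the uniform distribution. So are the densities
$$
p_\gamma(x)\propto\exp\Big(-\sum_ix_i^{-\gamma}\Big),\qquad 0<\gamma<1/2.\tag{10}
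$$
For these, $\delta$ and $K_0$ can be chosen independently of $\gamma$, because $\operatorname{Re}\ell_i^{-\gamma}\ge0$ for small $\delta$ and the normalizing constants are bounded.

The next two lemmas are proved in Appendices A.3 and A.4.

**Lemma 7.1** *Under condition (a), $m$ extends to a bounded holomorphic function of $a\in T_R$, where $R=\pi+\delta/2$. The bound depends only on $n$, $\delta$ and $K_0$.*

**Lemma 7.2** *Let $F$ be holomorphic on $T_R$ for some $R>\pi$, with $|F(a)|\le K(1+|a|)$. Suppose that $F$ is real on $\mathbb R^d$ and has a real zero, but is not identically zero. Then for each $\gamma'\in(0,1/2)$ there is a non-zero real continuous function $\sigma$ on $\Delta^\circ$ such that $\int\sigma\,dx=0$,*
$$
|\sigma(x)|\le K'\exp(-c\,x_{\min}^{-\gamma'})
$$
*for some $K',c>0$, and*
$$
\int\frac{x_i}{x\cdot z}\,\sigma(x)\,dx=0\quad\text{for all }i\text{ and all }z\in\Delta^\circ\text{ with }F(a(z))=0.
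$$

### 7.2 Two classes of examples

**Proposition 7.3** *Let $n\ge3$, and let $\mu$ be thick with density $p$. Suppose that either*

1. *$|u_{1j}-1|<\varepsilon$ and $|u_{ij}|<\varepsilon$ for all $i\neq1$ and all $j$, where $\varepsilon\in(0,1/2)$ is a constant depending only on $n$, $\delta$ and $K_0$; or*
2. *$U^T=-U$ and the game has a fully mixed symmetric equilibrium.*

*Then for every $z_0\in\Delta^\circ$ there is a distribution $\nu\ne\mu$, with density between $p/2$ and $2p$, such that $\mu_{z_0}$ and $\nu_{z_0}$ have the same mean path.*

*Proof.* It suffices to find a function $F$ as in Lemma 7.2 that vanishes on the orbit. Indeed, choose $\gamma'$ greater than the exponent in (b). Then $\sigma/p$ is bounded. Adding a small multiple of $\sigma$ to $p$ gives the required $\nu$, by Lemma 3.2.

In case 2, the function $H$ in (8) is constant on orbits and is strictly convex. Its gradient is bounded and holomorphic on the convex tube $T_R$ of Lemma 7.1. So $H$ extends to $T_R$ with linear growth, and we take $F=H-H(a(0))$.

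In case 1, let $Y$ be the vector field (4). By Lemma 7.1, $\|Y-\hat e_1\|=O(\varepsilon)$ uniformly on $T_R$. Fix $R'\in(\pi,R)$. Since $\|\hat e_1\|=1$, we can choose $\varepsilon$ so that
$$
|Y_1-1|<1/2,\qquad \|Y/Y_1\|\le R/R'\qquad\text{on }T_R.
$$
The orbit is then a graph $a=\phi(a_1)$ over the whole real line, with $\phi'=(Y/Y_1)(\phi)$.

For real $s_0$, the complex ball $\|a-\phi(s_0)\|<R$ lies in $T_R$. By the existence theorem for holomorphic differential equations, $\phi$ extends to the disc $|s-s_0|<R'$. Overlapping discs share a real interval, so the extensions agree. Thus $\phi$ is holomorphic, with bounded derivative, on the strip $|\operatorname{Im}s|<R'$. Since $d\ge2$, we may take $F(a)=a_2-\phi_2(a_1)$ on $T_{R'}$. ∎

**Corollary 7.4** *For each $n\ge3$ there is a non-empty open set of games, in almost all of which the following holds. The map from initial distributions to mean paths is injective on $\mathcal C_\gamma$ if and only if $\gamma\ge1/2$.*

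*Proof.* Take the games in case 1 of Proposition 7.3, with one $\varepsilon$ for all the densities (10). For $\gamma<1/2$, both $p_\gamma$ and its companion lie in $\mathcal C_\gamma$. For $\gamma\ge1/2$ we have $\mathcal C_\gamma\subset\mathcal C_{1/2}$, and Corollary 5.3 applies because action 1 is strictly dominant. ∎

## 8 Applications

### 8.1 Rock–Paper–Scissors

Consider the game
$$
U=\begin{pmatrix}0&-1&1+\epsilon\\1+\epsilon&0&-1\\-1&1+\epsilon&0\end{pmatrix},
$$
which has the barycentre as an equilibrium.

**Proposition 8.1** *Let $\mu$ be any distribution whose mean is not the barycentre. For all sufficiently small $\epsilon\ne0$, $\mu$ is identified among all distributions. For $\epsilon=0$, it is not identified if it is thick.*

*Proof.* If $\sum_iv_i=0$, then $v\cdot Uv=-\epsilon|v|^2/2$. So for $\epsilon\ne0$ the orbit converges in one direction of time to the interior rest point, by (8). The Jacobian there is $BL$, where $L$ is positive definite and independent of $\epsilon$.

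At $\epsilon=0$, $B$ is skew and non-zero, so the eigenvalues are non-zero and imaginary. For small $\epsilon\neq0$ they remain non-real, and their sum is non-zero because $B+B^T$ is definite. They are therefore rationally independent, and Lemma 4.2 applies. The last claim is case 2 of Proposition 7.3. ∎

### 8.2 Asymmetric games

With two populations the state is a pair $(z,z')$. Each component obeys (3), with payoffs computed from the mean of the other population (Lahkar and Seymour, 2008, section 7.1). Suppose that both means are observed and the game is known. Lemma 3.2 then holds for each population, with the same proof.

**Proposition 8.2** *Consider a two-population game.*

1. *Suppose the game is $2\times2$, and each player's payoff difference depends on the opponent's action. Unless both means are constant, they determine both distributions.*
2. *Suppose the game is $n_1\times n_2$, both distributions are thin, and the means converge to a pure profile. If the $n_1+n_2-2$ losses from deviating from that profile are rationally independent, the pair is identified among pairs of thin distributions.*

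*Proof.* In part 1, if $z$ is constant, then population 1 is always indifferent, so the mean of population 2 is constant too. The same holds with the roles reversed. Hence $z$ and $z'$ each sweep out an interval, and Lemma 4.1 applies at an interior point of each.

In part 2, the eigenvalues at the limit are the negatives of the losses. The vertex case of Lemma 4.2 applies unchanged on the product of the simplices. The two differences $G^\mu-G^\nu$ are therefore flat at the limit, and Lemma 4.1 applies to each. ∎

Part 1 covers the example in section 9.3 of Lahkar and Seymour (2008). The two hidden types that reverse the choice of equilibrium there, and their proportions, are determined by any initial stretch of aggregate play.

## 9 Discussion and Conclusion

The mean strategy at one date does not determine the future of a population of reinforcement learners. Under the conditions of section 5, the mean over any interval of dates determines the full state of the population, and hence also how it would behave in any other game. A fully mixed limit generically reveals every distribution. When the limit is pure, recovery depends on how many agents begin close to the boundary, and Corollary 7.4 locates the threshold.

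These are statements about exact observations. The proofs use analytic continuation and moments of every order, and they give no error bound for noisy data. We also leave open whether thin distributions are generically identified when $n\ge4$ and the mean converges in neither direction of time.

## A Appendix

### A.1 Proof of Lemma 3.1

If $\|\operatorname{Im}a\|=\vartheta<\pi$, the numbers $\xi_ie^{a_i}$ lie in a sector of opening $\vartheta$. Hence
$$
\Big|\sum_i\xi_ie^{a_i}\Big|\ge\cos(\vartheta/2)\sum_i\xi_i|e^{a_i}|.\tag{11}
$$
The integrand defining $m$ is thus bounded uniformly in $\xi$, and $m$ is holomorphic on $T_\pi$.

By (5), $L$ is positive definite, so $\nabla\psi$ is an injective local diffeomorphism. For $a\ne0$ and $x\in\Delta^\circ$, dominated convergence gives
$$
\psi(sa)/s\to\max_{i\le n}a_i>\hat x\cdot a\qquad\text{as }s\to\infty.
$$
The convex function $\psi(a)-\hat x\cdot a$ therefore tends to infinity on every ray, and so as $|a|\to\infty$. At its minimum, $\nabla\psi=\hat x$. Hence $m$ maps $\Delta^\circ$ onto itself.

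On the face with support $S$, $m$ is the mean map of the distribution $\mu^S$ obtained by restricting $\xi$ to $S$ and normalizing. The same argument applies to it. So $m$ is a continuous bijection of the compact set $\Delta$, which proves part 1.

For part 2, note that $\xi\cdot z\ge\xi_{\min}$ on $\Delta$, and that all powers of $1/\xi_{\min}$ are integrable. By (6) and dominated convergence, every derivative of $G$ extends continuously to $\Delta$. Since $\Delta$ is convex, Whitney's extension theorem provides a $C^\infty$ extension.

In part 3, $G$ is analytic near $\Delta$, and it remains to show that $Dm$ is invertible. Let $z$ have support $S$, and let $v$ be a tangent vector with $Dm(z)v=0$. For $j\notin S$, the $j$-th component is $G_j(z)v_j$, so $v_j=0$. Then $v$ is tangent to the face, and $v=0$ by part 1. ∎

### A.2 Proof of Lemma 4.3

Almost every real square matrix has rationally independent eigenvalues. Indeed, for an integer vector $k\neq0$, the product of $\sum_ik_i\lambda_{\pi(i)}$ over all permutations $\pi$ is a polynomial in the entries. It is non-zero for suitable diagonal matrices.

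Fix a support $S$ and an action $r\in S$. On this face the dynamics has the form (4), with distribution $\mu^S$ and coefficients $(B_S,h_S)$ from the subgame. For almost every game $B_S$ is invertible. There is then at most one rest point, and its mean $x^*$ has reduced coordinates $-B_S^{-1}h_S$.

We may use $(B_S,x^*)$ as smooth coordinates in place of $(B_S,h_S)$. The Jacobian along the face is $B_SL_S$, where $L_S$ is invertible and depends only on $\mu$ and $x^*$. For each $x^*$, its eigenvalues are thus independent for almost every $B_S$. Fubini's theorem settles the interior case.

For a proper face and thin $\mu$, use the additional coordinates $z_j/z_r$, $j\notin S$. The Jacobian is block triangular, with further eigenvalues $(Ux^*)_j-(Ux^*)_r$. Given the subgame, each is a non-constant affine function of row $j$ alone. An integer relation involving any of them therefore holds only on a null set. There are countably many relations and finitely many supports. ∎

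### A.3 Proof of Lemma 7.1

For real $a$ we have $m(a)=\int\ell(a+\theta)\rho(\theta)\,d\theta$. If $v$ is real and $\|v\|<\delta$, then (a) and (11) allow us to shift the contour:
$$
m(a)=\int\ell(a+\theta-iv)\,\rho(\theta-iv)\,d\theta.
$$
The right side is holomorphic where $\|\operatorname{Im}a-v\|<\pi$. These domains are convex and contain $\mathbb R^d$, so the extensions agree on their intersections.

For $a\in T_R$, take $v=\delta\operatorname{Im}a/(\pi+\delta)$. Then $\|v\|<\delta$ and $\|\operatorname{Im}a-v\|\le\pi R/(\pi+\delta)<\pi$. The bound follows from (a) and (11). ∎

### A.4 Proof of Lemma 7.2

We construct a function on the positive orthant with a prescribed Laplace transform, and project it to the simplex. Positive constants $K$ and $c$ may change from line to line.

*The transform.* Put $\alpha=2\gamma'<1$. Choose $\vartheta\in(\pi/2,\pi)$ with $2\vartheta<R$ and $\alpha\vartheta<\pi/2$. Let $\Sigma=\{\zeta\ne0:|\arg\zeta|\le\vartheta\}$. For $\zeta\in\Sigma^n$, the point $a(\zeta)=(\log\zeta_i-\log\zeta_n)_i$ lies in $T_R$. Define
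$$
\mathcal L(\zeta)=F(a(\zeta))^2\prod_{i=1}^n\exp(-\zeta_i^\alpha-\zeta_i^{-\alpha}).
$$
Since $\cos\alpha\vartheta>0$ and $F$ has linear growth,
$$
|\mathcal L(\zeta)|\le K\prod_i\exp(-c|\zeta_i|^\alpha-c|\zeta_i|^{-\alpha}).\tag{12}
$$
Orient $\partial\Sigma$ upwards, and for $\xi\in(0,\infty)^n$ put
$$
\tau(\xi)=\frac1{(2\pi i)^n}\int_{(\partial\Sigma)^n}e^{\xi\cdot\zeta}\mathcal L(\zeta)\,d\zeta.
$$
This function is continuous, and it is real because $\mathcal L(\bar\zeta)=\overline{\mathcal L(\zeta)}$. On the contour $\operatorname{Re}\zeta_i\le0$. For positive $z$, Fubini's theorem and Cauchy's formula therefore give
$$
\int e^{-\xi\cdot z}\tau(\xi)\,d\xi=\frac1{(2\pi i)^n}\int_{(\partial\Sigma)^n}\frac{\mathcal L(\zeta)\,d\zeta}{\prod_i(z_i-\zeta_i)}=\mathcal L(z).\tag{13}
$$

*Decay.* Put $b=\alpha/(1+\alpha)$ and $b'=\alpha/(1-\alpha)$. Since the bound (12) is a product, we can treat the variables separately.

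If $\xi_i\ge1$, we use $|e^{\xi_i\zeta_i}|=e^{-\xi_ir|\cos\vartheta|}$ on the contour, where $r=|\zeta_i|$. Because $\max(\xi_ir,r^{-\alpha})\ge\xi_i^b$, this variable contributes at most $K\exp(-c\xi_i^b)$.

If $\xi_i<1$, replace the part of the contour inside $|\zeta_i|=\varrho$ by the arc of that circle in $\Sigma$. On the new contour, $|\zeta_i|\ge\varrho$ and $|e^{\xi_i\zeta_i}|\le e^{\xi_i\varrho}$. The contribution is at most $K\exp(\xi_i\varrho-c\varrho^\alpha/2)$, with $K$ independent of $\varrho$. Taking $\varrho^{1-\alpha}=c/(4\xi_i)$ gives a bound of the form $K\exp(-c\xi_i^{-b'})$.

Together these estimates give
$$
|\tau(\xi)|\le K\exp\Big(-c\sum_i(\xi_i^b+\xi_i^{-b'})\Big).
$$

*Projection.* For $x\in\Delta^\circ$ define $\sigma(x)=\int_0^\infty\tau(rx)\,r^{n-1}dr$. Since $1/b+1/b'=1/\gamma'$, we have $\max\{r^b,(rx_{\min})^{-b'}\}\ge x_{\min}^{-\gamma'}$. Also $\sum_i(rx_i)^b\ge(r/n)^b$. Hence
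$$
|\tau(rx)|\le K\exp(-cr^b-cx_{\min}^{-\gamma'}).
$$
So $\sigma$ is continuous and satisfies the stated bound.

Finally, write $1/(\xi\cdot z)=\int_0^\infty e^{-s\xi\cdot z}ds$ and use (13). Since $a(sz)=a(z)$,
$$
\int\frac{x_i}{x\cdot z}\,\sigma(x)\,dx=-\int_0^\infty(\partial_i\mathcal L)(sz)\,ds=-\frac{\partial}{\partial z_i}\big[F(a(z))^2\,\Theta(z)\big],\tag{14}
$$
where
$$
\Theta(z)=\int_0^\infty\prod_j\exp\big(-(sz_j)^\alpha-(sz_j)^{-\alpha}\big)\frac{ds}s>0.
$$
The right side of (14) vanishes wherever $F$ does. Multiplying by $z_i$ and summing at such a point gives $\int\sigma\,dx=0$. The function $F^2\Theta$ is zero at some points and positive at others, so its gradient is not identically zero. Hence $\sigma\ne0$. ∎
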